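\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{latexsym}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\Per}{\mathrm{Per}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\dist}{\mathrm{dist}}


\begin{document}

\title{Relaxation of shape and topology optimization problems
with Neumann conditions and positive boundary cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Neumann problem for $-\Delta y+y=f$, with one given bounded $f$,
in smooth open sets of arbitrary topology lying between two fixed Lipschitz
domains, in any dimension $d\geq 2$. We determine all the limits of the states
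along sequences of sets with bounded boundary measure. They are special functions
of bounded variation, characterized by the equation and by a flux inequality on
each superlevel set. Every such function can be reached with the least possible
boundary measure, in which cracks count twice. This gives the explicit relaxation
of shape optimization problems with distributed and boundary observation, and the
existence of relaxed solutions, when the boundary integrand is continuous and
bounded below by a positive constant. Under the same assumptions, the cost
penalization of Murea and Tiba converges to the relaxed problem.

\vspace{3mm}
\textbf{Key Words:} shape optimization, Neumann boundary conditions, relaxation,
boundary observation, Neumann sieve, Hamiltonian systems

\vspace{2mm}
\textbf{MSC 2020:} 49Q10; 49J45; 35B27
\end{abstract}

\section{Introduction}

Shape optimization problems often have no solution, and a basic task is to
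describe the objects to which their minimizing sequences converge; see Bucur and
Buttazzo \cite{BB}. For Dirichlet conditions this was done by Buttazzo and Dal Maso
\cite{BDM}. For Neumann conditions and general costs, the classical existence
and stability results restrict the geometry. Chenais \cite{Che} uses a uniform cone
condition. Chambolle and Doveri \cite{CD} and Bucur and Varchon \cite{BV} work in
the plane, with a bounded number of holes.

We consider the problem studied, in dimension two, by Murea and Tiba \cite{MT}:
\begin{gather}
\min_{\Omega\in\mathcal{O}}\left\{\int_E J(x,y_\Omega)\,dx
+\int_{\partial\Omega} j(x,y_\Omega)\,d\Ha\right\},\label{cost}\\
-\Delta y_\Omega+y_\Omega=f\ \hbox{ in }\Omega,\qquad
\frac{\partial y_\Omega}{\partial\n}=0\ \hbox{ on }\partial\Omega .\label{state}
\end{gather}
Here $E\subset\Omega\subset\subset D\subset\R^d$, and $\Ha$ is the
$(d-1)$-dimensional Hausdorff measure. They describe $\Omega$ by a level function,
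parametrize $\partial\Omega$ by a Hamiltonian system and penalize the boundary
condition; optimality conditions are discussed in \cite{Ti}. The purpose of the
method is to leave the topology free. However, the existence result and the error
estimate of \cite{MT} need uniform bounds on the level functions and a uniform
lower bound on their gradients along $\partial\Omega$.

We ask what the solutions of (\ref{cost}), (\ref{state}) are when all smooth sets
compete. If $j\geq c_0>0$, the only available bound is on $\Ha(\partial\Omega)$.
Holes may then collapse to cracks, and cracks with many small openings may become
partially permeable. Our main result says that one rule governs all the possible
limits: \emph{across a crack, heat can pass only from the warm side to the cold
side}. In weak form, this is a linear inequality on each superlevel set of the
state, similar to the entropy conditions for conservation laws. We prove that it is
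necessary and sufficient, and that the relaxed boundary cost is obtained by
integrating $j$ on both sides of the cracks. We assume that $f$ is bounded. There
is no restriction on the dimension or on the topology.

The closest earlier results are of two kinds. Permeable interfaces are known from
the Neumann sieve, Damlamian \cite{Da}, Del Vecchio \cite{DV}. When the obstacles
concentrate on a given smooth hypersurface, the limits were described by Cortesani
\cite{Co} and by Dal Maso, Franzina and Zucco \cite{DFZ}. In (\ref{cost}) the
interface is unknown, it is merely rectifiable, and its cost has to be recovered
as well. On the other hand, special functions of bounded variation and cracks
counted twice are used for Robin problems by Bucur and Giacomini \cite{BG},
Buttazzo and Maiale \cite{BM}, and Cito and Giacomini \cite{CG}. There the cost is
an energy or an eigenvalue, and a good test function gives an upper bound for it.
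For a general cost, one must approximate by actual solutions of the state
equation. See also Rondi \cite{Ro} for perimeter penalization in the inverse
cavity problem. We do not know of an earlier characterization of the limit states
under a bound on the boundary measure alone.

The difficulty is that the flux is only square integrable. A finite amount of
it may pass through a subset of the crack of zero area. Consequently, an
approximation of the crack with a small error in area may change the state by a
large amount. We approximate the geometry and the flux together. In the plane we
follow the trajectories of a Hamiltonian system, whose Hamiltonian approximates
the stream function of the flux. In higher dimension we insert thin tubes.

The next section contains the statements and the proof of necessity. In Section 3
the state is replaced by one with finitely many phases. Section 4 states the
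approximation property for the phases, which is proved in Section 5 for $d=2$
and in Section 6 for $d\geq3$. In Section 7 we construct the smooth domains and
obtain existence and the convergence of the penalization.

\section{Problem formulation and preliminaries}

Let $d\geq2$, let $E\subset\subset D$ be nonempty bounded Lipschitz domains in
$\R^d$ and let $f\in L^\infty(D)$. We denote by $\mathcal{O}$ the family of all
open sets $\Omega$ of class $\mathcal{C}^\infty$ with
$E\subset\Omega\subset\subset D$, and by $(\mathcal{P})$ the problem (\ref{cost}),
(\ref{state}).

Adding a constant to $f$ adds the same constant to $y_\Omega$. So we may and do
assume that $1\leq f\leq L$ in $\R^d$. Then $1\leq y_\Omega\leq L$ in $\Omega$. We
extend $y_\Omega$ by zero, and the state now determines the set:
$\Omega=\{y_\Omega>0\}$.

Our reference for $BV$ and $SBV$ is \cite{AFP}. We write $\nabla y$ for the
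approximate gradient, $S_y$ for the jump set, $\nu$ for its normal and $y^\pm$ for
the traces on it. Let $\mathcal{X}$ be the set of the compactly supported
$y\in SBV(\R^d)$ with values in $\{0\}\cup[1,L]$, $\nabla y\in L^2$ and
$\Ha(S_y)<\infty$. The boundary measure $\beta_y$ of $y$ is defined on
$\R^d\times(0,\infty)$ by
$$
\int\varphi\,d\beta_y=\int_{S_y}\left[\varphi(x,y^+)+\varphi(x,y^-)\right]d\Ha,
$$
where a term with zero trace is omitted. With $A=\{y>0\}$, its mass is
$$
P(y)=\Per(A)+2\,\Ha(S_y\setminus\partial^*A).
$$
For $y=y_\Omega$ we have
$\int\varphi\,d\beta_y=\int_{\partial\Omega}\varphi(x,y_\Omega)\,d\Ha$.

We say that $y\in\mathcal{X}$ is a \emph{relaxed state}, and write
$y\in\mathcal{R}$, if $y=0$ outside $D$, $y\geq1$ in $E$, $y|_E\in H^1(E)$ and, for
all Lipschitz functions $\phi\geq0$ on $\R^d$,
\begin{align}
\int_{\{y>0\}}\left[\nabla y\cdot\nabla\phi+(y-f)\phi\right]dx&=0,\label{R1}\\
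\int_{\{y>t\}}\left[\nabla y\cdot\nabla\phi+(y-f)\phi\right]dx&\leq0,
\qquad\forall\,t>0.\label{R2}
\end{align}

\begin{remark}
For piecewise smooth $y$, (\ref{R1}) gives the differential equation, the Neumann
condition on $\partial A$ and the continuity of $\partial_\nu y$ across the cracks.
Then (\ref{R2}) means $(y^+-y^-)\,\partial_\nu y\geq0$, with $\nu$ pointing to the
side of $y^+$. This allows insulating cracks and all the transmission conditions
$\partial_\nu y=\mu\,(y^+-y^-)$, $\mu\geq0$.
\end{remark}

\begin{theorem}\label{main}
i) Let $\Omega_n\in\mathcal{O}$ and $\sup_n\Ha(\partial\Omega_n)<\infty$. On a
subsequence, $y_{\Omega_n}\to y$ in $L^2(\R^d)$, where $y\in\mathcal{R}$, and for
every continuous $\varphi\geq0$
$$
\int\varphi\,d\beta_y\leq\liminf_{n\to\infty}
\int_{\partial\Omega_n}\varphi(x,y_{\Omega_n})\,d\Ha .
$$
ii) For every $y\in\mathcal{R}$ there are $\Omega_n\in\mathcal{O}$ such that
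$y_{\Omega_n}\to y$ in $L^2(\R^d)$ and, for every continuous $\varphi$,
$$
\int\varphi\,d\beta_y=\lim_{n\to\infty}
\int_{\partial\Omega_n}\varphi(x,y_{\Omega_n})\,d\Ha .
$$
In particular, $\Ha(\partial\Omega_n)\to P(y)$.
\end{theorem}

\begin{theorem}\label{exist}
Let $J$ be a Carath\'eodory function on $E\times\R$, bounded below by a constant,
with $\sup_{1\leq s\leq L}J(\cdot,s)\in L^1(E)$. Let $j$ be continuous on
$\overline D\times\R$ and $j\geq c_0>0$. Then the problem
\begin{equation}\label{RP}
\min_{y\in\mathcal{R}}\left\{\int_EJ(x,y)\,dx+\int j\,d\beta_y\right\}
\end{equation}
has a solution, and its value is $\inf(\mathcal{P})$. The states of any minimizing
sequence of $(\mathcal{P})$ converge in $L^2$, on a subsequence, to a solution of
(\ref{RP}). Conversely, each solution of (\ref{RP}) is the limit of the states of a
minimizing sequence of connected sets.
\end{theorem}

We begin with a known type of semicontinuity property; compare \cite{BG}.

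\begin{proposition}\label{lsc}
Let $y_n\in SBV(\R^d)$ vanish outside $D$ and take values in $\{0\}\cup[a,b]$,
$a>0$. Assume that $\|\nabla y_n\|_2+\Ha(S_{y_n})$ is bounded. On a subsequence,
$y_n\to y$ in $L^2$ and $\nabla y_n\to\nabla y$ weakly in $L^2$, where $y$ has the
same properties, and $\int\varphi\,d\beta_y\leq\liminf\int\varphi\,d\beta_{y_n}$
for continuous $\varphi\geq0$. If also $\limsup P(y_n)\leq P(y)$, then
$\int\varphi\,d\beta_{y_n}\to\int\varphi\,d\beta_y$ for all continuous $\varphi$.
\end{proposition}

\noindent\textbf{Proof.}
The compactness is Ambrosio's theorem \cite[Thms.~4.7, 4.8]{AFP}. For
$\Psi\in\mathcal{C}^1_c(\R^d\times(0,\infty))^d$, extended by zero, the chain rule
gives
$$
\int_{S_y}[\Psi(x,y^+)-\Psi(x,y^-)]\cdot\nu\,d\Ha
=-\int[\mathrm{div}_x\Psi(x,y)+\partial_s\Psi(x,y)\cdot\nabla y]\,dx .
$$
The left side defines a vector measure. Its total variation is $\beta_y$, since
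$y^+\neq y^-$. The right side passes to the limit along $y_n$. So these vector
measures converge weakly$^*$, and the inequality follows. For the last statement,
apply it to $c+\varphi$ and $c-\varphi$, with a large constant $c$.\quad$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{main} i).}
By the energy estimate, Proposition \ref{lsc} applies to $y_n=y_{\Omega_n}$, and
the conditions in $E$ and outside $D$ pass to the limit. Let $\Theta$ be smooth
and nondecreasing, with $\Theta(0)=0$. The test function $\phi\,\Theta(y_n)$ gives
$$
\int\Theta(y_n)[\nabla y_n\cdot\nabla\phi+(y_n-f)\phi]\,dx
=-\int\Theta'(y_n)|\nabla y_n|^2\phi\,dx\leq0,
$$
with equality if $\Theta=1$ on $[1,L]$. We let $n\to\infty$ and get (\ref{R1}).
Letting then $\Theta$ tend to $\chi_{(t,\infty)}$, we get (\ref{R2}).\quad$\Box$

\medskip
For part ii) we use translated grids, a standard device in free discontinuity
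problems; see Chambolle \cite{Cha}. For $\delta>0$ and $\omega\in[0,1)^d$, consider
the cubes $Q$ of side $\delta$ with vertices in $\delta(\omega+\mathbb{Z}^d)$, and
their $(d-1)$-dimensional faces $F$. We denote by $\Ex$ the mean with respect to
$\omega$, and we disregard null sets of $\omega$. We need three facts.

\smallskip
(G1) For $\varphi\geq0$, we have $\Ex\,\delta^d\sum_z\varphi(z)=\int\varphi\,dx$,
where $z$ runs over the vertices or over the centers, and
$\Ex\,\delta\sum_F\int_F\varphi\,d\Ha=d\int\varphi\,dx$.

\smallskip
(G2) Let $y\in SBV(\R^d)$, $\xi\in\R^d$. The set of the points $x$ for which
$[x,x+\xi]$ meets $S_y$ has measure at most $|\xi|\Ha(S_y)$. For almost every
other $x$, $y(x+\xi)-y(x)=\int_0^1\nabla y(x+s\xi)\cdot\xi\,ds$.

\smallskip
(G3) Let $\varphi\in L^2$. Let $\varphi_\delta(x)$ be the average of
$\varphi(x+\xi)$, $|\xi|\leq C\delta$, for a probability measure that depends only
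on the position of $x$ in its cube. Then
$\Ex\|\varphi_\delta-\varphi\|_2^2\to0$ as $\delta\to0$.

\smallskip
\noindent
Here (G1) is Fubini's theorem and (G2) follows by slicing \cite[\S3.11]{AFP}. For
(G3), the position of a fixed $x$ in its cube is uniformly distributed; use
Jensen's inequality and the continuity of translations in $L^2$.

In each construction we bound the means of a fixed number of nonnegative
quantities. By Markov's inequality, there is $\omega$ for which all the bounds
hold together, up to a fixed factor, and we choose such an $\omega$. A second small
parameter $\kappa\in(0,1/4)$ will appear. Constants $C$ depend only on $d$.
Constants $C_1$ may also depend on the objects being approximated, and $C_\kappa$
on these and on $\kappa$. The symbol $o(1)$ refers to $\delta\to0$ with $\kappa$
fixed.

\section{Reduction to a finite number of phases}

A \emph{partition} is a compactly supported $\ell\in BV(\R^d)$ with values in
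$\{0,\dots,N\}$. Its phases are the sets $\{\ell=k\}$, and phase $0$ is the void.
We put $\Sigma_{kk'}(\ell)=\partial^*\{\ell=k\}\cap\partial^*\{\ell=k'\}$. Given
Lipschitz functions $u_1\leq\dots\leq u_N$ on $\R^d$, let $K_{kk'}$ be the closure of
$\{u_k\neq u_{k'}\}$ and
$$
u_\ell=\sum_{k=1}^Nu_k\chi_{\{\ell=k\}},\qquad
\mathcal{A}(\ell)=\Per\{\ell\geq1\}
+2\sum_{1\leq k<k'}\Ha(\Sigma_{kk'}(\ell)\cap K_{kk'}).
$$
Thus an interface costs nothing where the two functions coincide. In the next
result it is essential that the phases are cut out by level sets of $y$, so that
(\ref{R2}) is inherited without error.

\begin{proposition}\label{phases}
Let $y\in\mathcal{X}$ be positive and locally Lipschitz in an open set
$V\supset\overline E$, and let $\eta>0$. There are numbers $0=t_0<\dots<t_N$ and
Lipschitz functions $0\leq u_1\leq\dots\leq u_N\leq L+1$, all equal near
$\overline E$, such that $\ell=\sum_{k<N}\chi_{\{y>t_k\}}$ is a partition and
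$$
\|u_\ell-y\|_2+\|\nabla u_\ell-\nabla y\|_2\leq\eta,\qquad
\mathcal{A}(\ell)\leq P(y)+\eta .
$$
\end{proposition}

\noindent\textbf{Proof.}
We use the precise representative of $y$. Put $h=\kappa\sqrt\delta\leq1$. Let
$\bar y$ be the continuous multilinear interpolant of $y$ on the grid, and let $B_0$
be the union of the closed cubes having an edge that meets $S_y$. Outside $B_0$,
$\partial_i\bar y$ is an average of $\partial_iy$ over edges of the cube. By
(G1)--(G3),
$$
\Ex|B_0|\leq C_1\delta,\qquad
\Ex\int_{\R^d\setminus B_0}|\nabla\bar y-\nabla y|^2dx=o(1).
$$
We also apply (G2) to the segments from $x$ to the vertices of its cube. With
Chebyshev's inequality, this gives
$\Ex|\{|y-\bar y|\geq h\}|\leq C_1(\delta+\delta^2/h^2)$. We fix $\omega$ and set
$$
a=2h\min\{1,\dist(\cdot,B_0)/\delta\},\qquad
B=\{\dist(\cdot,B_0)\leq\delta\}\cup\{|y-\bar y|\geq h\}.
$$
Then $\|\nabla a\|_2\leq C_1\kappa$ and $|B|\leq C_\kappa\delta$. By the coarea
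formula,
$$
\frac1h\int_0^\infty\Ha(\partial^*\{y>t\}\cap B\setminus S_y)\,dt
=\frac1h\int_B|\nabla y|\,dx\leq C_\kappa\|\nabla y\|_{L^2(B)}=o(1).
$$
Hence there is $\theta\in(0,1)$ such that, for $t_k=(k-\theta)h$, $k\geq1$, the sets
$\{y>t_k\}$ have finite perimeter and
\begin{equation}\label{extra}
\sum_{k\geq1}\Ha(\partial^*\{y>t_k\}\cap B\setminus S_y)=o(1).
\end{equation}
Let $N$ be the first index with $t_N\geq L$, and let $u_k(x)$ be the point of
$[t_k-a(x),t_k+a(x)]$ nearest to $\bar y(x)$. These functions are Lipschitz,
nondecreasing in $k$, and take values in $[0,L+1]$.

Outside $A=\{y>0\}$ both $u_\ell$ and $y$ vanish. In $A$ we have
$|u_\ell-y|\leq3h$. In $A\setminus B$ we have $a=2h$ and $|\bar y-t_\ell|<2h$, so
$\nabla u_\ell=\nabla\bar y$ a.e. In $B$ we have
$|\nabla u_\ell|\leq|\nabla a|+\chi_{\R^d\setminus B_0}|\nabla\bar y|$. Therefore
$\|\nabla u_\ell-\nabla y\|_2\leq C_1\kappa+o(1)$.

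Let $1\leq k<k'$. Up to $\Ha$-null sets, the sets $\Sigma_{kk'}(\ell)\cap S_y$ are
disjoint subsets of $S_y\setminus\partial^*A$. At $\Ha$-almost every
$x\in\Sigma_{kk'}(\ell)\setminus S_y$, the function $y$ is approximately continuous.
This forces $k'=k+1$, $y(x)=t_k$ and $x\in\partial^*\{y>t_k\}$. If moreover
$x\notin B$, then $u_k=u_{k+1}=\bar y$ near $x$, so $x\notin K_{kk'}$. Now
(\ref{extra}) gives $\mathcal{A}(\ell)\leq P(y)+o(1)$.

Finally, fix $\zeta\in\mathcal{C}_c^\infty(V)$, $0\leq\zeta\leq1$, equal to $1$ near
$\overline E$, and replace $u_k$ by $\zeta y+(1-\zeta)u_k$. The sets $K_{kk'}$ do not
grow, and $u_\ell-y$ is multiplied by $1-\zeta$. We choose $\kappa$ small and then
$\delta$ small.\quad$\Box$

\section{Ascending flows and polyhedral partitions}

A partition is \emph{admissible} if it is positive near $\overline E$ and has
compact support in $D$. It is \emph{polyhedral} if its nonzero phases are finite
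unions of simplices, up to null sets. A pair
$(\sigma,q)\in L^2(\R^d)^d\times L^\infty(\R^d)$, vanishing on $\{\ell=0\}$, is an
\emph{ascending flow} for $\ell$ if
\begin{equation}\label{asc}
\int_{\{\ell\geq k\}}(\sigma\cdot\nabla\phi+q\phi)\,dx\leq0,\qquad k=1,\dots,N,
\end{equation}
for all Lipschitz $\phi\geq0$, with equality for $k=1$. If $\Xi$ is a
$\mathcal{C}^1$ diffeomorphism close to the identity, then
\begin{equation}\label{pull}
\left(\det\nabla\Xi\,(\nabla\Xi)^{-1}\sigma\circ\Xi,\ \det\nabla\Xi\ q\circ\Xi\right)
\end{equation}
is ascending for $\ell\circ\Xi$, by a change of variables. It tends to $(\sigma,q)$
in $L^2$ when $\Xi$ tends to the identity in $\mathcal{C}^1$.

For a polyhedral partition $m$, let $\mathcal{W}(m)$ be the cone of the bounded
$w\in SBV(\R^d)$ with $\nabla w\in L^2$ such that:

\smallskip
-- $w=0$ on $\{m=0\}$ and $\Ha(S_w\setminus S_m)=0$;

-- on $\Sigma_{kk'}(m)$, $1\leq k<k'$, the trace of $w$ from phase $k'$ is at least
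its trace from phase $k$.

\smallskip
\noindent
We call $w$ normalized if $\|w\|_\infty\leq1$ and $\|\nabla w\|_2\leq1$. The
\emph{defect} of $m$ is
$$
\df(m)=\sup\left\{\int(\sigma\cdot\nabla w+qw)\,dx;\
w\in\mathcal{W}(m)\hbox{ normalized}\right\}.
$$
The following result is the central step of the paper.

\begin{proposition}\label{core}
Let $(\sigma,q)$ be an ascending flow for an admissible partition $\ell$. There are
admissible polyhedral partitions $m_n\to\ell$ in $L^1$ such that
$$
\limsup_{n\to\infty}\Ha(S_{m_n})\leq\Ha(S_\ell),\qquad \df(m_n)\to0 .
$$
Moreover, $\limsup\mathcal{A}(m_n)\leq\mathcal{A}(\ell)$ for any choice of
$u_1,\dots,u_N$.
\end{proposition}

To compare two partitions, we use the vector function
$X(\ell,p)=(\chi_{\{\ell=k\}}-\chi_{\{p=k\}})_{0\leq k\leq N}$. Notice that a nonzero
value of $X(\ell,p)$ determines the values of both $\ell$ and $p$.

\begin{proposition}\label{claim}
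Let $\ell,\sigma,q$ be as in Proposition \ref{core}. Let $p$ be an admissible
polyhedral partition and let $S$ be the jump set of $X(\ell,p)$. For each $\eta>0$,
there is an admissible polyhedral partition $m$ with
$$
\|m-\ell\|_1\leq\eta,\qquad\df(m)\leq\eta,\qquad
\Ha(S_m)\leq\Ha(S_p)+C\Ha(S)+\eta .
$$
\end{proposition}

This is proved in the next two sections.

\medskip
\noindent\textbf{Proof of Proposition \ref{core}.}
Let $U\supset\supset D$ be an open cube. The density theorem of Braides, Conti and
Garroni \cite{BCG} gives $\mathcal{C}^1$ diffeomorphisms $\Xi_n$ of $\R^d$, tending
to the identity in $W^{1,\infty}$, and polyhedral partitions $p_n$ of $U$, such that
$X(\ell\circ\Xi_n,p_n)\to0$ in the norm of $BV(U)$.

Choose finite unions of cubes $V_1,V_2\subset\subset D$, which are neighborhoods of
$\overline E$ and of the support of $\ell$ respectively, with $\ell\geq1$ near
$\overline V_1$. Replace $p_n$ by $\max\{p_n,1\}$ in $V_1$ and by $0$ outside $V_2$.
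Multiplication by $\chi_{V_i}$ is continuous in $BV(U)$, so the convergence is
preserved, and $p_n$ is now admissible. The jumps of $X(\ell\circ\Xi_n,p_n)$ have
norm at least one. Hence the measure of its jump set tends to zero, and
$\limsup\Ha(S_{p_n})\leq\Ha(S_\ell)$.

We apply Proposition \ref{claim} to $\ell\circ\Xi_n$, $p_n$ and the flow
(\ref{pull}), with $\eta=1/n$. The defects computed with (\ref{pull}) and with
$(\sigma,q)$ differ by a quantity tending to zero. This gives $m_n$.

Write $\chi_k=\chi_{\{\ell=k\}}$. Since $2\Ha(S_\ell)=\sum_k\Per\{\ell=k\}$ and each
perimeter is lower semicontinuous, each phase of $m_n$ has converging perimeter.
So its perimeter measure converges weakly$^*$ to $|D\chi_k|$. The restriction of
$2\Ha$ to $\Sigma_{kk'}(\ell)$ equals
$|D\chi_k|+|D\chi_{k'}|-|D(\chi_k+\chi_{k'})|$, and similarly for $m_n$. By the
lower semicontinuity of the last variation,
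$$
\limsup_{n\to\infty}\int_{\Sigma_{kk'}(m_n)}\varphi\,d\Ha
\leq\int_{\Sigma_{kk'}(\ell)}\varphi\,d\Ha
$$
for continuous $\varphi\geq0$. We let $\varphi$ decrease to the characteristic
function of the closed set $K_{kk'}$ and obtain the last statement.\quad$\Box$

\medskip
We shall use (\ref{asc}) in local form. For almost every $\omega$, every cube $Q$ and
every Lipschitz $\phi\geq0$,
\begin{equation}\label{green}
\int_{Q\cap\{\ell\geq k\}}(\sigma\cdot\nabla\phi+q\phi)\,dx\leq
\int_{\partial Q\cap\{\ell\geq k\}}\phi\,\sigma\cdot\n\,d\Ha .
\end{equation}
For $k=1$ equality holds, for all $\phi\in H^1(Q)$. Indeed, (\ref{asc}) says that
$\mathrm{div}(\sigma\chi_{\{\ell\geq k\}})\geq q\chi_{\{\ell\geq k\}}$. We mollify
this relation and apply Green's formula in $Q$. A subsequence of the mollified
fields converges in $L^2$ on almost every coordinate hyperplane, which gives
(\ref{green}).

\section{Hamiltonian trajectories in dimension two}

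In this section $d=2$ and $\delta\|q\|_\infty\leq1$. By slicing, the functions
$\ell$, $p$, $X(\ell,p)$ are piecewise constant on each $\partial Q$, and jump there
only at points of their jump sets. For a rectifiable set $\Gamma$,
\begin{equation}\label{count}
\Ex\,\delta\sum_Q\#(\Gamma\cap\partial Q)\leq4\Ha(\Gamma).
\end{equation}
Let $n_Q$ be the number of jumps of $\ell$ on $\partial Q$, and
$$
e_Q=\delta\int_{\partial Q}(1+|\sigma|^2)\,d\Ha,\qquad
\alpha_Q=\delta(1+\|q\|_\infty)\left(3\delta+\Ha(S_\ell\cap Q)\right).
$$
We first replace the content of one square by finitely many channels. The
constants do not depend on $n_Q$, which may be arbitrarily large. Test functions
that are constant along trajectories are familiar from the theory of planar
transport equations; see Alberti, Bianchini and Crippa \cite{ABC}.

\begin{proposition}\label{square}
Let $n_Q>0$. There is a polyhedral partition $m$ of $Q$, with trace $\ell$ on
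$\partial Q$ and positive if this trace is positive, such that
$\Ha(S_m\cap Q)\leq Cn_Q\delta$ and
\begin{equation}\label{sq}
-\int_{\partial Q}w\,\sigma\cdot\n\,d\Ha\leq
Ce_Q^{1/2}\|\nabla w\|_{L^2(Q)}+Cn_Q\alpha_Q
\end{equation}
whenever $|w|\leq1$ and $w$ satisfies in $Q$ the conditions defining
$\mathcal{W}(m)$.
\end{proposition}

\noindent\textbf{Proof.}
\emph{Step 1: the Hamiltonian.} Write $Q=(0,\delta)^2$, $\alpha=\alpha_Q$ and
$\sigma_0=(\int_0^{x_1}q(s,x_2)\,ds,\,0)$. The field $\sigma-\sigma_0$ is divergence
free in $Q$, and its normal trace $\rho$ is in $L^2(\partial Q)$. So
$\sigma-\sigma_0=\nabla^\perp\psi$, where $\psi\in H^1(Q)$ has its trace in
$H^1(\partial Q)$.

Let $0\leq\phi\leq1$ be Lipschitz. Integrating on horizontal lines, we see that the
integral of $\mathrm{div}(\phi\sigma_0)$ over $Q\cap\{\ell\geq k\}$ has modulus at
most $\delta\|q\|_\infty(2\delta+\Ha(S_\ell\cap Q))$. Also
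$\int_{\partial Q}|\sigma_0\cdot\n|\,d\Ha\leq\delta^2\|q\|_\infty$. Thus
(\ref{green}) yields
\begin{equation}\label{psi}
\int_{Q\cap\{\ell\geq k\}}\nabla^\perp\psi\cdot\nabla\phi\,dx\leq
\int_{\partial Q\cap\{\ell\geq k\}}\phi\rho\,d\Ha+\alpha .
\end{equation}
We can approximate $\psi$ by continuous piecewise affine functions in $H^1(Q)$ and
in $H^1(\partial Q)$ at the same time: approximate the trace first, then a remainder
in $H^1_0(Q)$. Choose such a function $H$, with $\rho_1=\nabla^\perp H\cdot\n$, so that
\begin{equation}\label{appH}
\|\nabla(\psi-H)\|_2\|\nabla H\|_2\leq\alpha^2,\quad
\|\rho-\rho_1\|_{L^1(\partial Q)}\leq\alpha,\quad
\delta\|\rho_1\|^2_{L^2(\partial Q)}\leq Ce_Q .
\end{equation}

Cut $\partial Q$ at the corners and at the jumps of $\ell$ into open segments
$I_1,\dots,I_n$, numbered consecutively from a corner. Then $n\leq5n_Q$. Let $\ell_a$
be the value of $\ell$ on $I_a$. For all but finitely many $s$, the set $\{H=s\}$
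consists of finitely many disjoint polygonal trajectories of
$z'=\nabla^\perp H(z)$. Each is periodic, or joins two points of
$\bigcup_aI_a$. We measure a family of trajectories by integrating in $s$ the number
of its members at level $s$. By the change of variables $s=H$ on $\partial Q$, the
integral $\int_{\partial Q}\varphi\rho_1\,d\Ha$ is the integral of
$\varphi(\hbox{end})-\varphi(\hbox{start})$ over the nonperiodic trajectories.

Let $\pi_{ab}$ be the measure of the trajectories from $I_a$ to $I_b$, minus that of
the trajectories from $I_b$ to $I_a$. Then
\begin{equation}\label{pi}
\sum_b\pi_{ab}=-\int_{I_a}\rho_1\,d\Ha,\qquad
V_a:=\sum_b|\pi_{ab}|\leq\int_{I_a}|\rho_1|\,d\Ha .
\end{equation}
Trajectories do not cross, so $\pi_{ab}\pi_{a'b'}=0$ if $a<a'<b<b'$. The pairs
$\{a,b\}$ with $\pi_{ab}\neq0$ are thus noncrossing sides or diagonals of an $n$-gon,
and there are at most $2n$ of them.

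\emph{Step 2: little flux descends.} We claim that $\pi_{ab}\leq5\alpha$ if
$\ell_a>\ell_b$. Let $U,U'$ be the two components of
$\partial Q\setminus(I_a\cup I_b)$. The trajectories that join $I_a$ and $I_b$, in
either sense, separate $U$ from $U'$ and are totally ordered. Let $Z$ be their
measure, and let $\zeta(x)$ be the measure of those separating $x$ from $U$. Then
$\zeta=0$ on $U$ and $\zeta=Z$ on $U'$.

On every segment, the variation of $\zeta$ is at most that of $H$. Hence $\zeta$ is
Lipschitz and constant on trajectories, $|\nabla\zeta|\leq|\nabla H|$ and
$\nabla^\perp H\cdot\nabla\zeta=0$. We use (\ref{psi}) with $k=\ell_a$ and
$$
\phi=\min\{1,\ \zeta/\alpha,\ (Z-\zeta)/\alpha\}.
$$
By (\ref{appH}), the left side is at least $-\alpha$, and the right side is at most
$\int_{I_a}\phi\rho_1\,d\Ha+2\alpha$. A trajectory with both ends in $I_a$ does not
contribute to this integral. Neither does one with an end in $U\cup U'$, since
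$\phi$ vanishes on it. Among the trajectories joining $I_a$ and $I_b$, those with
$\phi<1$ have measure at most $2\alpha$. So the integral is at most
$-\pi_{ab}+2\alpha$, and the claim follows.

If $\ell_a=0$, then $\sigma=0$ on $I_a$, and $V_a\leq2\alpha$. Call $(a,b)$
\emph{retained} if $\pi_{ab}>0$ and $1\leq\ell_a\leq\ell_b$. We have shown that the
other positive numbers $\pi_{ab}$ have sum at most $10n\alpha$.

\emph{Step 3: the channels.} We rescale to $\delta=1$. This leaves $\pi_{ab}$,
$\delta\|\rho_1\|_2^2$ and $\|\nabla w\|_2$ unchanged. A fixed piecewise affine
homeomorphism gives coordinates $(\theta,r)\in(0,4)\times(0,2)$ on a frame inside $Q$
along $\partial Q$, cut at the first corner. Here $r=0$ on $\partial Q$, and
$\theta$ is arc length there.

If $V_a>0$, divide $I_a$ into consecutive intervals $I_{ab}$ of lengths
$|I_a|\,|\pi_{ab}|/V_a$. List first the indices $b<a$ in decreasing order, then the
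indices $b>a$ in decreasing order. By the noncrossing property, the convex hulls of
two of the sets $I_{ab}\cup I_{ba}$ are either disjoint, or one lies between the two
intervals of the other. Divide $(1,2)$ into intervals $Y_{ab}=Y_{ba}$ of lengths
$|\pi_{ab}|/V$, where $V=\sum_{a<b}|\pi_{ab}|$, listing inner pairs before outer
pairs.

The channel $G_{ab}$ consists of the rectangle
$\mathrm{conv}(I_{ab}\cup I_{ba})\times Y_{ab}$ and the two vertical rectangles that
join it to $I_{ab}\times\{1\}$ and $I_{ba}\times\{1\}$. The channels do not overlap.
We set $m=\ell_a$ on $I_a\times(0,1)$, $m=\ell_a$ on $G_{ab}$ if $(a,b)$ is retained,
and $m=1$ in the rest of $Q$. The interfaces have length at most $Cn$.

Let $w_1$ be the trace of $w$ on $r=1$ from the side $r<1$, and let $W_{ab}$ be its
mean on $I_{ab}$. A retained channel is swept out by disjoint paths from $I_{ab}$ to
$I_{ba}$, each made of three segments, whose positions depend affinely on a
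parameter in $(0,1)$. On almost every path, $w$ can jump only at the exit, and only
upwards. Averaging over the parameter, we get
$$
W_{ab}-W_{ba}\leq C\left(|I_{ab}|^{-1}+|I_{ba}|^{-1}+|Y_{ab}|^{-1}\right)^{1/2}
\|\nabla w\|_{L^2(G_{ab})}.
$$
By the choice of the lengths, (\ref{pi}) and (\ref{appH}),
$$
\sum_{\pi_{ab}>0}\pi_{ab}^2\left(|I_{ab}|^{-1}+|I_{ba}|^{-1}+|Y_{ab}|^{-1}\right)
=\sum_a\frac{V_a^2}{|I_a|}+V^2\leq Ce_Q .
$$
Define $\rho_2=\pi_{ab}/|I_{ab}|$ on $I_{ab}$, and zero elsewhere. The Cauchy--Schwarz
inequality and Step 2 give
\begin{equation}\label{inner}
\int_0^4w_1\rho_2\,d\theta=\sum_{\pi_{ab}>0}\pi_{ab}(W_{ab}-W_{ba})
\leq Ce_Q^{1/2}\|\nabla w\|_{L^2(Q)}+20n\alpha .
\end{equation}
By (\ref{pi}), $\rho_1+\rho_2$ has zero mean on $I_a$, and
$\|\rho_2\|_{L^2(I_a)}\leq\|\rho_1\|_{L^2(I_a)}$. On $I_a\times(0,1)$, the Poincar\'e
inequality and the trace inequality for the sides $r=0,1$ hold with constants
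independent of $|I_a|\leq1$. Subtracting from $w$ its mean on this rectangle, we find
$$
\left|\int_{I_a}\left(w(\cdot,0)\rho_1+w_1\rho_2\right)d\theta\right|
\leq C\|\rho_1\|_{L^2(I_a)}\|\nabla w\|_{L^2(I_a\times(0,1))}.
$$
We sum over $a$ and use (\ref{inner}) and
$\|\sigma\cdot\n-\rho_1\|_{L^1(\partial Q)}\leq2\alpha$. This proves
(\ref{sq}).\quad$\Box$

\medskip
\noindent\textbf{Proof of Proposition \ref{claim} for $d=2$.}
If $n_Q=0$, we let $m$ be equal in $Q$ to the value of $\ell$ on $\partial Q$.

Call $Q$ \emph{regular} if $n_Q>0$, $\partial Q\cap S=\emptyset$, and $S_p\cap Q$ is
one chord whose line is at distance at least $\kappa\delta$ from the corners. Then
$X(\ell,p)$ is constant on $\partial Q$ while $\ell$ is not. So the constant is zero
and $\ell=p$ on $\partial Q$. We put $m=p$ in $Q$.

In a regular square, (\ref{sq}) holds with $C_\kappa$ in place of $C$. To see this,
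let $Q_-$, $Q_+$ be the parts of $Q$ in the lower and in the higher phase. Let $c_\pm$
be the means of the two traces of $w$ on the chord, and let $\Phi_\pm$ be the flux of
$\sigma$ through $\partial Q\cap\partial Q_\pm$. The trace inequality in $Q_\pm$ gives
$$
\left|\int_{\partial Q}w\,\sigma\cdot\n\,d\Ha-c_-\Phi_--c_+\Phi_+\right|
\leq C_\kappa e_Q^{1/2}\|\nabla w\|_{L^2(Q)}.
$$
From (\ref{green}) with $\phi=1$, we get $|\Phi_-+\Phi_+|\leq\alpha_Q$ and
$\Phi_+\geq-\alpha_Q$. If the lower phase is the void, then $\Phi_-=0$. Otherwise
$c_+\geq c_-$. In both cases $c_-\Phi_-+c_+\Phi_+\geq-3\alpha_Q$.

In the remaining squares, called irregular, we use Proposition \ref{square}. We have
$n_Q\leq\#(S\cap\partial Q)+\#(S_p\cap\partial Q)$. Apart from at most $C_1$ squares
near the vertices of $S_p$, the set $S_p\cap Q$ is empty or is one chord. By (G1), the
mean number of chords whose line passes within $\kappa\delta$ of a corner is at most
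$C_1\kappa/\delta$. With (\ref{count}), we obtain
$$
\Ex\,\delta\sum_{Q\ \mathrm{irregular}}n_Q\leq C\Ha(S)+C_1(\kappa+\delta),\qquad
\Ex\,\delta\sum_Qn_Q\leq C_1 .
$$
Next, for $\Lambda>0$, (G1) gives
\begin{equation}\label{ui}
\Ex\sum_{n_Q>0}e_Q\leq C_1(1+\Lambda)\delta+C\int(|\sigma|^2-\Lambda)_+\,dx,
\end{equation}
so the left side is $o(1)$. If $n_Q=0$, then $m$ is the value of $\ell$ at a corner of
$Q$. Hence $\Ex\|m-\ell\|_1\leq C_1\delta$, by (G2).

We fix $\omega$. For small $\delta$, the partition $m$ is admissible. It has no jump
along the grid lines, so
$\Ha(S_m)\leq\Ha(S_p)+C\Ha(S)+C_1(\kappa+\delta)$.

Let $w\in\mathcal{W}(m)$ be normalized. It has no jump along the grid lines either,
so the integrals $\int_{\partial Q}w\,\sigma\cdot\n\,d\Ha$ have sum zero. If $n_Q=0$,
then $w\in H^1(Q)$ and the equality case of (\ref{green}) applies. Therefore
$$
\int(\sigma\cdot\nabla w+qw)\,dx=\sum_{n_Q>0}
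\left[\int_Q(\sigma\cdot\nabla w+qw)\,dx-\int_{\partial Q}w\,\sigma\cdot\n\,d\Ha\right].
$$
The volume integrals contribute $o(1)$, because these squares have total area at most
$C_1\delta$. By (\ref{sq}), the other terms contribute at most
$$
C_\kappa\Big(\sum_{n_Q>0}e_Q\Big)^{1/2}
+C_\kappa\Big(\delta+\max_Q\Ha(S_\ell\cap Q)\Big).
$$
This is $o(1)$, since the restriction of $\Ha$ to $S_\ell$ is finite and has no
atoms. Thus $\df(m)=o(1)$. We choose $\kappa$ small and then $\delta$
small.\quad$\Box$

\section{Thin tubes in higher dimension}

For $d\geq3$, a phase may carry flux through another one along thin filaments of
very small area, and these cannot be discarded. We replace them by straight tubes
of comparable cross section. The use of thin fibres to connect regions is known in
homogenization; see Camar-Eddine and Seppecher \cite{CS}. Here their total area is
controlled by the isoperimetric inequality on the faces of the grid.

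\medskip
\noindent\textbf{Proof of Proposition \ref{claim} for $d\geq3$.}
\emph{Step 1: the bulk.} Let $x_Q$ be the center of $Q$. In $Q$, we put $m_0=p$ if
$\ell(x_Q)=p(x_Q)$, and $m_0=\ell(x_Q)$ otherwise. A new interface appears between
adjacent cubes only if $X(\ell,p)$ has different values at their centers. By (G1)
and (G2),
$$
\Ex\,\Ha(S_{m_0}\setminus S_p)\leq C\Ha(S).
$$
If $m_0$ is equal to a constant $k$ in $Q$, we call $k$ the \emph{main phase} of $Q$.
Then $k=\ell(x_Q)$. At most $C_1\delta^{1-d}$ cubes have no main phase. Let $Z$
consist of these cubes and of the points of the other cubes where $\ell$ is not the
main phase.

A face $F$ is \emph{pure, of phase $k$}, if both adjacent cubes have main phase $k$.
We then set $M_F=F\cap\{\ell\neq k\}$. For the other faces we set $M_F=F$. Comparing
$\ell$ with its values at the centers, by (G1) and (G2), we get
\begin{equation}\label{minor}
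\Ex|Z|\leq C_1\delta,\qquad\Ex\sum_F\Ha(M_F)\leq C_1,\qquad
\Ex\,\delta\sum_F\int_{M_F}|\sigma|^2d\Ha=o(1).
\end{equation}
The last relation follows from the second one as in (\ref{ui}).

Let $\Per_F$ be the relative perimeter in $F$. The Sobolev inequality in $BV(F)$ gives
$\Ha(M_F)^{\frac{d-2}{d-1}}\leq C(\Per_F(M_F)+\Ha(M_F)/\delta)$. The integral of the
perimeters of parallel sections of a set is at most the perimeter of the set.
Applying this to the phases of $\ell$, we obtain
\begin{equation}\label{iso}
\Ex\,\delta\sum_F\Ha(M_F)^{\frac{d-2}{d-1}}\leq C_1 .
\end{equation}

In each cube we use coordinates in which $Q=(0,\delta)^d$, and we put
$Q^\circ=(\kappa\delta,\delta)^d$. For the face $F$ between $Q$ and
$Q'=Q+\delta\mathbf{e}_i$, let
$$
\theta_F=\frac1{|Q^\circ|}\int_0^\delta\chi_{Q^\circ+t\mathbf{e}_i}\,dt,
\qquad\hbox{and set}\qquad
\tau_i=\sum_{F\perp\mathbf{e}_i}\theta_F\int_{F\setminus M_F}\sigma_i\,d\Ha .
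$$
The sum of the $\theta_F$, $F\perp\mathbf{e}_i$, equals $((1-\kappa)\delta)^{1-d}$ at
the points whose coordinates other than $x_i$ exceed $\kappa\delta$. It vanishes at
the other points, and a given point is of this second kind with probability at most
$d\kappa$. By (\ref{minor}), replacing $F\setminus M_F$ by $F$ changes $\tau_i$ by
$o(1)$ in mean square. After this change, $(1-\kappa)^{d-1}\tau_i$ is an average of
$\sigma_i$ over nearby faces, at the points of the first kind. So (G3) gives
\begin{equation}\label{tau}
\Ex\|\tau-\sigma\|_2^2\leq C_1\kappa+o(1).
\end{equation}
We now fix $\omega$.

\emph{Step 2: the tubes.} Let $\gamma=\kappa/(N+1)$ and
$$
s_Q=\frac\gamma4\max_{F\subset\partial Q}\Ha(M_F)^{\frac1{d-1}}\leq\frac{\gamma\delta}4 .
$$
If $s_Q>0$, put $I_k=(k\gamma\delta,k\gamma\delta+s_Q)$ and $H_k=I_k^d$, for
$k=1,\dots,N$. Let $R_k$ be the set of the points of $Q$ with at least $d-1$
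coordinates in $I_k$. It consists of $d$ rods through $H_k$. The sets $R_k$ are
disjoint, because $d\geq3$.

Let $T$ be the convex hull of $H_1\cup H_N$, and let
$T_k=T\cap\{|x_1-k\gamma\delta|<\gamma\delta/2\}$. The coordinates of a point of $T$
differ by less than $s_Q$, so $T\cap R_k\subset T_k$. We may therefore define $m=k$ on
$R_k\cup T_k$, in every cube with $s_Q>0$, and $m=m_0$ elsewhere.

For small $\delta$, this is an admissible polyhedral partition. By (\ref{minor}) and
(\ref{iso}), $\|m-\ell\|_1\leq C_1\delta$ and
$$
\Ha(S_m)\leq\Ha(S_{m_0})+CN\delta\sum_Qs_Q^{d-2}\leq\Ha(S_p)+C\Ha(S)+C_1\kappa .
$$

\emph{Step 3: mean values.} Let $w\in\mathcal{W}(m)$ be normalized. We use two
estimates for the mean of $w$ on a cube of side $s\leq\delta$.

(a) Translate the cube along a segment of length at most $C\delta$, through a region
$G$. If $w$ does not jump in $G$, the mean changes by at most
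$C(\delta s^{1-d})^{1/2}\|\nabla w\|_{L^2(G)}$. If $w$ jumps only upwards in the
direction of motion, the mean decreases by at most this amount. Indeed, the
contribution of the gradient is bounded by $\int\vartheta|\nabla w|\,dx$, with a weight
satisfying $0\leq\vartheta\leq Cs^{1-d}$ and $\int\vartheta\,dx\leq C\delta$.

(b) If the cube lies in a larger cube $G$ and $w\in H^1(G)$, the two means differ by
at most $Cs^{1-d/2}\|\nabla w\|_{L^2(G)}$, by the Sobolev--Poincar\'e inequality. This
does not exceed the bound in (a).

Let $\bar w_Q$ be the mean of $w$ on $Q^\circ$. For $k=1,\dots,N$, put
$w_{Q,k}=\bar w_Q$ if $k$ is the main phase of $Q$ or if $s_Q=0$. Otherwise let
$w_{Q,k}$ be the mean of $w$ on $H_k$.

Suppose that $s_Q>0$ and that $k\geq1$ is the main phase. Move $H_k$ by $\delta/2$ in
the directions $\mathbf{e}_1,\dots,\mathbf{e}_d$ successively. The first move stays in
$R_k$. The others avoid $T$, since $x_1>\delta/2$. They avoid $R_{k'}$, $k'\neq k$,
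since at most one coordinate is in $I_{k'}$. So the cube remains in phase $k$, and it
ends in $Q^\circ$. By (a) and (b), the mean on $H_k$ differs from $w_{Q,k}$ by at most
$C(\delta s_Q^{1-d})^{1/2}\|\nabla w\|_{L^2(Q)}$.

Moving $H_k$ to $H_{k+1}$ along $T$, we conclude that, if $s_Q>0$,
\begin{equation}\label{up}
w_{Q,k+1}-w_{Q,k}\geq-C(\delta s_Q^{1-d})^{1/2}\|\nabla w\|_{L^2(Q)},\qquad1\leq k<N.
\end{equation}
If $F$ separates $Q$ from $Q'$ and $\Ha(M_F)>0$, we move the smaller of the two cubes
$H_k$ along the rods into the larger one. This gives, for all $k\geq1$,
\begin{equation}\label{across}
|w_{Q',k}-w_{Q,k}|\leq C_\kappa\left(\delta/\Ha(M_F)\right)^{1/2}
\|\nabla w\|_{L^2(Q\cup Q')}.
\end{equation}

\emph{Step 4: summation by parts.} For $k\geq1$, let
$$
b_{Q,k}=\int_{\partial Q\cap\{\ell=k\}}\sigma\cdot\n\,d\Ha-\int_{Q\cap\{\ell=k\}}q\,dx .
$$
By (\ref{green}) with $\phi=1$, these numbers have sum zero, and
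$$
c_{Q,k}:=\sum_{k'>k}b_{Q,k'}=-\sum_{k'\leq k}b_{Q,k'}\geq0 .
$$
One of the two sums does not contain the main phase. So, with
$M_Q=\bigcup_{F\subset\partial Q}M_F$, we have
$c_{Q,k}\leq\int_{M_Q}|\sigma|\,d\Ha+\int_{Q\cap Z}|q|\,dx$. We use (\ref{up}),
$\Ha(M_Q)\leq C_\kappa s_Q^{d-1}$ and $|w|\leq1$, and find
\begin{align*}
\sum_kw_{Q,k}b_{Q,k}&=\sum_{k<N}c_{Q,k}(w_{Q,k+1}-w_{Q,k})\\
&\geq-C_\kappa\Big(\delta\int_{M_Q}|\sigma|^2d\Ha\Big)^{1/2}\|\nabla w\|_{L^2(Q)}
-C_1|Q\cap Z| .
\end{align*}
This is also true if $s_Q=0$, when the left side vanishes. We add over $Q$ and use
(\ref{minor}). With $Q'=Q+\delta\mathbf{e}_i$ as before, and uniformly in $w$,
\begin{equation}\label{disc}
\sum_{F,k}(w_{Q',k}-w_{Q,k})\int_{F\cap\{\ell=k\}}\sigma_i\,d\Ha
+\sum_{Q,k}w_{Q,k}\int_{Q\cap\{\ell=k\}}q\,dx\leq o(1).
\end{equation}

If $F$ is not pure of phase $k$, then $F\cap\{\ell=k\}\subset M_F$. By (\ref{across})
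and (\ref{minor}), all these terms of the first sum add up to $o(1)$. If $F$ is pure
of phase $k$, the support of $\theta_F$ does not overlap any tube, since the points of
the tubes have at least two coordinates smaller than $\kappa\delta$. Hence
$w_{Q',k}-w_{Q,k}=\int\theta_F\,\partial_iw\,dx$. The first sum in (\ref{disc}) is
thus $\int\tau\cdot\nabla w\,dx+o(1)$.

By the Poincar\'e inequality in $BV(Q)$, the second sum differs from $\int qw\,dx$ by
at most
$$
\|q\|_\infty\Big(2|Z|+\sum_Q\int_Q|w-\bar w_Q|\,dx\Big)
\leq C_1\delta\left(1+|Dw|(\R^d)\right)\leq C_1\delta .
$$
With (\ref{tau}), we obtain $\df(m)\leq C_1\sqrt\kappa+o(1)$. We choose $\kappa$ small
and then $\delta$ small.\quad$\Box$

\section{Approximation and existence}

We now pass from a polyhedral partition with small defect to a true Neumann
problem. An obstacle problem selects the permeability of the cracks. This
permeability is then realized by a thick sieve, as in \cite{DV}. We include the short
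convergence proof, since we also need to control the area of the sieve.

\begin{proposition}\label{real}
Let $m$ be an admissible polyhedral partition. Let $0\leq u_1\leq\dots\leq u_N\leq L+1$
be Lipschitz and all equal near $\overline E$. Put $v=u_m$, and assume that, for some
$\eta\in(0,1)$,
\begin{equation}\label{hyp}
\int[\nabla v\cdot\nabla w+(v-f)w]\,dx\leq\eta\,(\|w\|_\infty+\|\nabla w\|_2),
\qquad\forall\,w\in\mathcal{W}(m).
\end{equation}
Then there is $\Omega\in\mathcal{O}$ with $\|y_\Omega-v\|_2^2\leq(2L+4)\eta$ and
$\Ha(\partial\Omega)\leq\mathcal{A}(m)+\eta$.
\end{proposition}

\noindent\textbf{Proof.}
\emph{Step 1: the cracks.} Triangulate the support of $m$ so that $m$ is constant on
each simplex. Let $\Gamma$ be the union of the closed faces that separate two phases
$1\leq k<k'$ and meet $K_{kk'}$. If the triangulation is fine enough, then
$\Gamma\cap\overline E=\emptyset$ and
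$$
a_0:=\Per\{m\geq1\}+2\Ha(\Gamma)<\mathcal{A}(m)+\eta .
$$
Let $\Omega_0$ be the interior of the support of $m$, minus $\Gamma$. On $\Gamma$, denote
by $[u]$ the trace from the higher phase minus the trace from the lower one. Then
$v\in H^1(\Omega_0)$ and $[v]\geq0$. Every bounded $w\in H^1(\Omega_0)$ with $[w]\geq0$,
extended by zero, is in $\mathcal{W}(m)$.

\emph{Step 2: the permeability.} Let
$\mathcal{E}(u)=\int_{\Omega_0}[|\nabla u|^2+(u-f)^2]\,dx$, and let $u^*$ minimize
$\mathcal{E}$ in $H^1(\Omega_0)$ under the convex constraint $|[u]|\leq[v]$. By
truncation, $1\leq u^*\leq L$. The function $w=v-u^*$ is in $\mathcal{W}(m)$. Since $v$
satisfies the constraint, $\int[\nabla u^*\cdot\nabla w+(u^*-f)w]\,dx\geq0$. We subtract
this from (\ref{hyp}) and get
$\|w\|^2_{H^1(\Omega_0)}\leq\eta(L+1+\|\nabla w\|_2)$. Hence
$$
\|v-u^*\|_2^2\leq(2L+3)\eta .
$$
It remains to approximate $u^*$ in $L^2$ by states $y_\Omega$, with
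$\limsup\Ha(\partial\Omega)\leq a_0$.

The minimizer $u^\lambda$ of $\mathcal{E}(u)+\lambda\int_\Gamma(|[u]|-[v])_+^2\,d\Ha$
tends to $u^*$ in $L^2$ as $\lambda\to\infty$. Its Euler equation shows that it also
minimizes
$$
\mathcal{E}_\mu(u)=\mathcal{E}(u)+\int_\Gamma\mu\,[u]^2d\Ha,\qquad
\mu=\lambda\,\frac{(|[u^\lambda]|-[v])_+}{|[u^\lambda]|}\in[0,\lambda],
$$
where $\mu=0$ if $[u^\lambda]=0$. The minimizer of $\mathcal{E}_\mu$ depends continuously
on $\mu$ for bounded a.e.\ convergence. So it is enough to approximate this minimizer
when $\mu=\sum_i\mu_i\chi_{F_i}$, a finite sum, with constants $\mu_i>0$ and disjoint
closed $(d-1)$-cubes $F_i$ interior to faces of $\Gamma$.

\emph{Step 3: the sieve.} Near each $F_i$, choose coordinates with
$F_i=F\times\{0\}$. For small $h>0$, divide $F$ into equal cubes $T$ of side $b$, and
let $T'\subset T$ be the concentric open cube of side $r$, where
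$$
r^{d-1}=2\mu_ih\,b^{d-1},\qquad r/h^{3/2}\to1\quad\hbox{as }h\to0 .
$$
Then $b\to0$ as well. Remove the slabs $F\times[-h,h]$ from $\Omega_0$ and add the
channels $T'\times[-h,h]$. We obtain an open set $\Omega_h\supset\overline E$. The walls
of the channels have total area $O(b^{1-d}r^{d-2}h)=O(\sqrt h)$. So the area of
$\partial\Omega_h$, with cracks counted twice, is at most $a_0+O(\sqrt h)$.

Let $y_h$ minimize $\int_{\Omega_h}[|\nabla u|^2+(u-f)^2]\,dx$ in $H^1(\Omega_h)$, and let
$e_h$ be the minimum. The functions that are Lipschitz on each side near every $F_i$
are dense in $H^1(\Omega_0)$. For such a function $u$, we keep $u$ outside the slabs and
interpolate linearly in $x_d$ along the channels. The resulting energies tend to
$\mathcal{E}_\mu(u)$. Thus $\limsup e_h\leq\min\mathcal{E}_\mu$.

Since $1\leq y_h\leq L$ and $e_h$ is bounded, every sequence $h\to0$ has a subsequence
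on which $y_h\to u\in H^1(\Omega_0)$ in $L^2$. The gradients converge weakly away from the
$F_i$, and the traces $y_h(\cdot,\pm h)$ converge in $L^2(F)$ to the two traces of $u$.
Let $c_T^\pm$ and $\bar c_T^\pm$ be the means of $y_h(\cdot,\pm h)$ on $T'$ and on $T$.
We apply the trace inequality on a chain of cubes whose sides double from $r$ to $b$:
$$
\sum_Tb^{d-1}|c_T^\pm-\bar c_T^\pm|^2\leq C\,b^{d-1}r^{2-d}\log^2(2b/r)\,e_h
=O(\sqrt h\,\log^2h).
$$
By Jensen's inequality, the energy in the channels over $F_i$ is at least
$$
\sum_T\frac{r^{d-1}}{2h}|c_T^+-c_T^-|^2=\mu_i\sum_Tb^{d-1}|c_T^+-c_T^-|^2
\to\mu_i\int_{F_i}[u]^2d\Ha .
$$
Hence $\mathcal{E}_\mu(u)\leq\liminf e_h$, and $y_h$ converges to the minimizer of
$\mathcal{E}_\mu$.

\emph{Step 4: smoothing.} Fix $h$. Let $g_s$ be the mollification, at scale $s^2/2$, of
$$
\min\left\{1,\ (\dist(\cdot,\R^d\setminus\Omega_h)-s^2)_+/s\right\}.
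$$
The boundary of $\Omega_h$ is a finite union of polytopes. So
$\limsup_{s\to0}\int|\nabla g_s|\,dx$ is at most its area, with cracks counted twice. By
the coarea formula and Sard's theorem, some set $\{g_s>t\}$, $0<t<1$, is smooth and has
boundary measure at most $\int|\nabla g_s|\,dx$.

These sets lie in $\Omega_h$ and contain any given compact subset of it when $s$ is
small. In particular, they are in $\mathcal{O}$. Every function of $H^1(\Omega_h)$
restricts to a test function on them. Hence any weak limit of their states solves the
Neumann problem in $\Omega_h$. By local compactness and the uniform bound, the states
tend to $y_h$ in $L^2$.\quad$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{main} ii).}
Let $y\in\mathcal{R}$ and let $\eta>0$ be small. By (\ref{R1}), $-\Delta y+y=f$ in $E$, so
$y$ is locally Lipschitz in $E$. Since $E$ and $D$ are Lipschitz domains, there are smooth
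diffeomorphisms $\Xi$, arbitrarily close to the identity in $\mathcal{C}^1$, with
$\Xi(\overline E)\subset E$ and $\Xi^{-1}(\overline D)\subset D$. They are obtained by
moving along a smooth field transversal to the two boundaries.

Put $\hat y=y\circ\Xi$, and let $(\sigma,q)$ be the transform (\ref{pull}) of
$(\nabla y,(y-f)\chi_{\{y>0\}})$. We choose $\Xi$ so that
$$
\|\hat y-y\|_2+\|\sigma-\nabla\hat y\|_2+\|q-(\hat y-f)\chi_{\{\hat y>0\}}\|_1
+|P(\hat y)-P(y)|\leq\eta .
$$
Proposition \ref{phases}, applied to $\hat y$, gives functions $u_k$ and an admissible
partition $\ell$ with $\mathcal{A}(\ell)\leq P(y)+2\eta$. By (\ref{R1}) and (\ref{R2}),
$(\sigma,q)$ is ascending for $\ell$.

Let $m_n$ be given by Proposition \ref{core}, and let $v_n=u_{m_n}$. The $u_k$ are fixed
Lipschitz functions, so $v_n\to u_\ell$ and $\nabla v_n\to\nabla u_\ell$ in $L^2$.
Inequality (\ref{hyp}) holds for $m_n$ with the constant
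$$
\df(m_n)+\|\nabla v_n-\sigma\|_2+\|(v_n-f)\chi_{\{m_n\geq1\}}-q\|_1 .
$$
For large $n$, this is at most $c\eta$, with $c$ depending only on $D$, and
$\mathcal{A}(m_n)\leq P(y)+3\eta$. Proposition \ref{real} gives $\Omega\in\mathcal{O}$ with
$$
\|y_\Omega-y\|_2=O(\sqrt\eta),\qquad\Ha(\partial\Omega)\leq P(y)+O(\eta).
$$
We let $\eta\to0$ and use the last statement of Proposition \ref{lsc}.\quad$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{exist}.}
The distributed term is continuous for the $L^2$ convergence of states, by dominated
convergence. By Theorem \ref{main} ii), the cost of each $y\in\mathcal{R}$ is at least
$\inf(\mathcal{P})$. A minimizing sequence of $(\mathcal{P})$ has bounded boundary measure,
since $j\geq c_0$. By Theorem \ref{main} i), its states converge on a subsequence to a
relaxed state of cost at most $\inf(\mathcal{P})$. This proves the first two statements.

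Let $y$ solve (\ref{RP}), and take $\Omega_n$ from Theorem \ref{main} ii). This is a
minimizing sequence. Let $\Omega_n'$ be the component of $\Omega_n$ containing $E$. Its
state is the restriction of $y_{\Omega_n}$, and its cost is smaller by at least
$c_0\Per(\Omega_n\setminus\Omega_n')$. So this perimeter tends to zero. By the
isoperimetric inequality, $|\Omega_n\setminus\Omega_n'|\to0$, and
$y_{\Omega_n'}\to y$.\quad$\Box$

\medskip
We end with the penalization of \cite{MT}. There, a control acts outside $\Omega$, and the
restriction of the state to $\Omega$ is a solution $z$ of the differential equation with no
prescribed boundary condition. After eliminating the control, the problem
$(\mathcal{P}_\epsilon)$ is to minimize
$$
\int_EJ(x,z)\,dx+\int_{\partial\Omega}j(x,z)\,d\Ha
+\frac1\epsilon\int_{\partial\Omega}\left|\frac{\partial z}{\partial\n}\right|^2d\Ha
$$
over $\Omega\in\mathcal{O}$ and $z\in W^{2,r}(\Omega)$ with $-\Delta z+z=f$ in $\Omega$. The
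exponent $r\in[2,\infty)$ is fixed.

\begin{corollary}
Under the assumptions of Theorem \ref{exist}, $\inf(\mathcal{P}_\epsilon)$ tends to the value
of (\ref{RP}) as $\epsilon\to0$. Let $\epsilon_n\to0$, and let $(\Omega_n,z_n)$ have cost
$\inf(\mathcal{P}_{\epsilon_n})+o(1)$. Then $z_n$, extended by zero, converges in $L^1$ on a
subsequence to a solution of (\ref{RP}).
\end{corollary}

\noindent\textbf{Proof.}
Since $\inf(\mathcal{P}_\epsilon)\leq\inf(\mathcal{P})$, the numbers $\Ha(\partial\Omega_n)$
are bounded and $a_n=\|\partial z_n/\partial\n\|_{L^1(\partial\Omega_n)}\to0$. We test the
equation for $z_n-y_{\Omega_n}$ with monotone approximations of its sign, and get
$\|z_n-y_{\Omega_n}\|_1\leq a_n$. By Theorem \ref{main} i), $z_n\to y\in\mathcal{R}$ in $L^1$
and a.e., on a subsequence.

Let $\tilde z_n$ be the truncation of $z_n$ at $1/2$ and $L+1$ in $\Omega_n$, extended by
zero. Testing the equation for $z_n$ with $\tilde z_n$ shows that $\|\nabla\tilde z_n\|_2$ is
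bounded. Let $0\leq\vartheta\leq1$ be continuous, equal to $1$ on $[1,L]$ and to $0$ at $1/2$
and $L+1$. By Proposition \ref{lsc},
$$
\int j\,d\beta_y\leq\liminf\int j(x,s)\vartheta(s)\,d\beta_{\tilde z_n}
\leq\liminf\int_{\partial\Omega_n}j(x,z_n)\,d\Ha .
$$
With Fatou's lemma for $J$, the cost of $y$ is at most
$\liminf\inf(\mathcal{P}_{\epsilon_n})\leq\inf(\mathcal{P})$. Theorem \ref{exist} gives both
conclusions.\quad$\Box$

\begin{remark}
Theorem \ref{main} concerns one right-hand side at a time: the sets $\Omega_n$ in part ii)
depend on $f$. It does not describe the joint limits for several loads, or the limits when
the boundary measure is unbounded. The regularity of the solutions of (\ref{RP}) is not
addressed here.
\end{remark}

\end{document}
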